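\documentclass[12pt]{article}
\usepackage{latexsym, amsfonts, amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\convd{\stackrel{\cal D}{\rightarrow}}
\def\ex{{\rm E\,}}
\def\var{\mathop{\rm Var}\nolimits}

\begin{document}

\title{Reduction Modulo One in\\ the Uniform Deconvolution Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Van Es on the asymptotic normality and the bias of the combined kernel density estimator in uniform deconvolution. Reduced modulo one, an observation is uniformly distributed and independent of the unobserved variable. As a result the leading part of the estimator is a sum of products of two independent factors, a kernel weight and a centred indicator. Its variance is known exactly, and its limit law follows from the second order expansion of one fixed characteristic function. No expansions of moments and no central limit theorem for triangular arrays are needed, and the assumption that the density is locally bounded can be dropped. The same reduction handles the estimator of the distribution function and the limit variance of the smoothed maximum likelihood estimator.
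\end{abstract}

\section{Introduction}

Suppose that we observe $X_i=Y_i+Z_i$, $i=1,\ldots,n$, where all the $Y_i$ and $Z_i$ are independent. The $Y_i$ have an unknown distribution function $F$ with density $f$, and the errors $Z_i$ have a known distribution. In {\em uniform deconvolution} the errors are Uniform$[0,1)$, so that $f$ has to be estimated from a sample with density
\begin{equation}\label{conv}
g(x)=F(x)-F(x-1).
\end{equation}

\bigskip

There are three main approaches to this problem. {\em Fourier type estimators} divide by the characteristic function of the error. This function has zeros here, which calls for modifications such as those of Hall and Meister (2007) and Feuerverger, Kim and Sun (2008). {\em Nonparametric maximum likelihood} was used by Groeneboom and Jongbloed (2003), who estimate $f$ by smoothing the maximum likelihood estimator (NPMLE) of $F$.

\bigskip

The third approach is {\em inversion}. Under regularity conditions (\ref{conv}) can be solved for $f$ in two ways,
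$$
f(x)=\sum_{j=0}^\infty g'(x-j)=-\sum_{j=1}^\infty g'(x+j).
$$
Van Es (2011), in a paper first posted in 2002, inserts a kernel estimator of $g$ in both series and combines the results with estimated weights. His main theorem, Theorem 2.3, shows that the combination is asymptotically normal, with the limit variance of the smoothed NPMLE and the bias of an ordinary kernel estimator.

His proof computes with the density $g$. The expectations are found by termwise partial integration and the inversion formulas for $f$. The even moments are expanded by removing cross terms and summing the remaining series with the inversion formulas for $F$. The second and fourth moments give Lyapunov's condition for fixed weights. To pass to estimated weights, the computation is repeated for the difference of the two estimators. The inversion method has been carried over to two dimensions by Bene\v{s}ov\'a, Van Es and Tegelaar (2016) and to current status data by Van Es and Graafland (2017). We know of no essentially different proof of the theorem.

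\bigskip

Our aim is to replace these computations by an independence argument. Let $T_i$ be the integer translate of $X_i$ nearest to the point of estimation $x$. Then $T_i$ is uniform and independent of $Y_i$, and the $i$th observation enters the estimator only through $T_i$ and the indicator $I_{[Y_i\le T_i]}$. We exchange this indicator for the unobservable $I_{[Y_i\le x]}$, which shifts the mean but has a negligible effect on the fluctuations. After the exchange each term is either zero or a draw from one fixed distribution, that of a product of two independent factors. The textbook proof of the classical central limit theorem then applies in one line. The complete argument consists of Lemma \ref{reduction} and Section \ref{mainproof}.

Several ingredients are known. The independence of $T_i$ and $Y_i$ is the principle of subtractive dither, see Schuchman (1964) and Lipshitz, Wannamaker and Vanderkooy (1992). Van Es (2011) uses it in his Lemma 4.2 for a different purpose, to show that the law of the difference of the two estimators is free of $x$. For $F$ concentrated on $[0,1]$, reduction modulo one turns the sample into current status data, see Groeneboom and Wellner (1992), Exercise 2, p.~61. Groeneboom and Jongbloed (2025) work this out, and obtain interval censored data with several inspection times for larger bounded supports. Our Cauchy--Schwarz bound for the effect of the estimated weight is the one used by Van Es. What we add is the representation (\ref{repr}) of his estimator by a single indicator per observation, valid for any support, and the exchange of indicators which makes the terms factorize.

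\section{Uniform deconvolution}

\subsection{Reduction modulo one}

Throughout, $x$ is a fixed real number and $J=[x-\frac12,x+\frac12)$. Let $T_i$ be the unique point of $J$ for which $X_i-T_i$ is an integer. The pairs $(T_i,Y_i)$ are i.i.d.

\begin{lem}\label{reduction}
The variable $T_i$ is uniformly distributed on $J$ and independent of $Y_i$. Moreover, $X_i\le T_i$ if and only if $Y_i\le T_i$.
\end{lem}

\noindent{\bf Proof}

Given $Y_i=y$, the observation $X_i$ is uniform on $[y,y+1)$. The reduction cuts this interval into at most two pieces and translates them to a partition of $J$. So $T_i$ is conditionally uniform on $J$, whatever the value of $y$.

Next, $Y_i\le X_i<Y_i+1$. Hence $X_i\le T_i$ implies $Y_i\le T_i$, while $Y_i\le T_i$ implies that the integer $X_i-T_i$ is less than one. \hfill$\Box$

\subsection{Estimation of the density function}

We work with the same kernels as Van Es (2011).

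\medskip

\noindent{\bf Condition $W$}

{\em The kernel $w$ is an even probability density which vanishes outside $[-1,1]$ and has a continuous derivative on the real line.}

\medskip

\noindent For a bandwidth $h>0$ put
$$
g_{nh}(y)=\frac{1}{nh}\sum_{i=1}^n w\Big(\frac{y-X_i}{h}\Big).
$$
Let $\hat F_n(x)$ be an initial estimator of $F(x)$. It may depend on the sample in any way, and it need not lie in $[0,1]$. We denote its root mean squared error by
$$
\epsilon_n=\big(\ex(\hat F_n(x)-F(x))^2\big)^{1/2}.
$$
The {\em combined estimator} of Van Es is
\begin{equation}\label{est}
f_{nh}(x)=(1-\hat F_n(x))\sum_{j=0}^\infty g_{nh}'(x-j)-\hat F_n(x)\sum_{j=1}^\infty g_{nh}'(x+j).
\end{equation}
The following is his Theorem 2.3, without the hypothesis that $f$ is bounded near $x$.

\begin{thm}\label{main}
Let $w$ satisfy Condition $W$, and let $n\to\infty$, $h\to0$, $nh\to\infty$ and $\epsilon_n\to0$. Then
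$$
\sqrt{nh^3}\,\big(f_{nh}(x)-\ex f_{nh}(x)\big)\convd N(0,\sigma^2),
$$
where
\begin{equation}\label{sigma}
\sigma^2=F(x)(1-F(x))\int w'(v)^2dv.
\end{equation}
If in addition $f$ has a continuous second derivative near $x$ and $\epsilon_n^2=o(nh^7)$, then
$$
\ex f_{nh}(x)=f(x)+\frac12h^2f''(x)\int v^2w(v)dv+o(h^2).
$$
\end{thm}

\begin{rem}
If $F(x)$ is zero or one, then $N(0,\sigma^2)$ is the point mass at zero. This case needs no separate treatment, because the proof never divides by a variance. The inversion formulas motivate (\ref{est}), but neither they nor their regularity conditions enter the proof.
\end{rem}

\subsection{Estimation of the distribution function}

The corresponding estimator of $F(x)$ is
\begin{equation}\label{Fest}
F_{nh}(x)=(1-\hat F_n(x))\sum_{j=0}^\infty g_{nh}(x-j)+\hat F_n(x)\Big(1-\sum_{j=1}^\infty g_{nh}(x+j)\Big).
\end{equation}
With $w$ in the role of $w'$, our argument also gives Theorem 2.7 of Van Es (2011).

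\begin{thm}\label{df}
Let $w$ satisfy Condition $W$, and let $n\to\infty$, $h\to0$, $nh\to\infty$ and $\epsilon_n\to0$. Then
$$
\sqrt{nh}\,\big(F_{nh}(x)-\ex F_{nh}(x)\big)\convd N\Big(0,F(x)(1-F(x))\int w(v)^2dv\Big).
$$
If in addition $f$ has a continuous derivative near $x$ and $\epsilon_n^2=o(nh^5)$, then
$$
\ex F_{nh}(x)=F(x)+\frac12h^2f'(x)\int v^2w(v)dv+o(h^2).
$$
\end{thm}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}\label{mainproof}

Let $h<\frac12$, and write $A_i=w'((x-T_i)/h)$ and $c=\int w'(v)^2dv$. By Lemma \ref{reduction}, $A_i$ is independent of $Y_i$, with $\ex A_i=h\int w'(v)dv=0$ and $\ex A_i^2=hc$. We have
\begin{align}
nh^2f_{nh}(x)&=\sum_{i=1}^n\sum_{j\in\mathbb Z}w'\Big(\frac{x+j-X_i}{h}\Big)\big(I_{[j\le0]}-\hat F_n(x)\big)\nonumber\\
&=\sum_{i=1}^nA_i\big(I_{[Y_i\le T_i]}-\hat F_n(x)\big).\label{repr}
\end{align}
The first line is the definition (\ref{est}). A term in it vanishes unless $X_i-j\in J$, that is, unless $j=X_i-T_i$, and for this $j$ the lemma gives $I_{[j\le0]}=I_{[Y_i\le T_i]}$.

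Split (\ref{repr}) as $S+D+R$, where
\begin{align*}
S&=\sum_{i=1}^nA_i\big(I_{[Y_i\le x]}-F(x)\big),\\
D&=\sum_{i=1}^nA_i\big(I_{[Y_i\le T_i]}-I_{[Y_i\le x]}\big),\\
R&=\big(F(x)-\hat F_n(x)\big)\sum_{i=1}^nA_i.
\end{align*}

The $i$th term of $S$ is zero unless $|T_i-x|\le h$, an event of probability $2h$. Given this event, the term is distributed as
$$
\xi=w'(V)\big(I_{[Y_1\le x]}-F(x)\big),
$$
with $V$ uniform on $[-1,1]$ and independent of $Y_1$. The law of $\xi$ does not involve $n$ or $h$, and by independence $\ex\xi=0$ and $\ex\xi^2=\sigma^2/2$. So its characteristic function satisfies $\phi(u)=1-\sigma^2u^2/4+o(u^2)$ as $u\to0$. Since $nh\to\infty$, the characteristic function of $S/\sqrt{nh}$ at a fixed point $s$ is
\begin{equation}\label{S}
\Big(1-2h+2h\,\phi\Big(\frac{s}{\sqrt{nh}}\Big)\Big)^n
=\Big(1-\frac{\sigma^2s^2}{2n}+o\Big(\frac1n\Big)\Big)^n\to e^{-\sigma^2s^2/2}.
\end{equation}

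The $i$th term of $D$ is zero unless $|T_i-x|\le h$ and $Y_i$ lies between $x$ and $T_i$. Its absolute value is therefore at most $|A_i|I_{[|Y_i-x|\le h]}$. By independence and the continuity of $F$,
\begin{equation}\label{D}
\var D\le nhc\,P(|Y_1-x|\le h)=o(nh).
\end{equation}

Since $\ex(\sum_iA_i)^2=nhc$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{R}
\ex|R|\le\epsilon_n\sqrt{nhc}=o(\sqrt{nh}).
\end{equation}

Now
$$
\sqrt{nh^3}\,\big(f_{nh}(x)-\ex f_{nh}(x)\big)=\frac{S}{\sqrt{nh}}+\frac{D-\ex D}{\sqrt{nh}}+\frac{R-\ex R}{\sqrt{nh}}.
$$
The first term converges in distribution to $N(0,\sigma^2)$ by (\ref{S}), and the other two tend to zero in probability by (\ref{D}) and (\ref{R}). This proves asymptotic normality.

For the bias we condition on $T_1$ and integrate by parts, which gives
$$
\ex(S+D)=n\,\ex\big(A_1F(T_1)\big)=nh\int w'(v)F(x-hv)dv=nh^2\int w(v)f(x-hv)dv.
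$$
Hence, by (\ref{R}),
$$
\Big|\ex f_{nh}(x)-\int w(v)f(x-hv)dv\Big|\le\epsilon_n\sqrt{\frac{c}{nh^3}},
$$
and this is $o(h^2)$ if $\epsilon_n^2=o(nh^7)$. Finally insert
$$
f(x-hv)=f(x)-hvf'(x)+\tfrac12h^2v^2f''(x)+o(h^2),
$$
which holds uniformly in $|v|\le1$, and use $\int w(v)dv=1$ and $\int vw(v)dv=0$. \hfill$\Box$

\begin{rem}
The proof also shows why $F(x)$ is the right weight. Replace $F(x)$ by an arbitrary constant $p$ in the definitions of $S$, $R$, $\xi$ and $\epsilon_n$. Then $\xi$ is still centred, because $\ex w'(V)=0$, and the only change is that the limit variance becomes
$$
c\,\ex\big(I_{[Y_1\le x]}-p\big)^2=\sigma^2+c\,(F(x)-p)^2.
$$
The choice $\hat F_n(x)=p=1-t$ gives the result for fixed weights, Theorem 2.2 of Van Es (2011).
\end{rem}

\subsection{Proof of Theorem \ref{df}}

This time let $A_i=w((x-T_i)/h)$ and $c=\int w(v)^2dv$, so that $\ex A_i=h$ and $\ex A_i^2=hc$ for $h<\frac12$. The series in (\ref{Fest}) collapse as in (\ref{repr}), and we get
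$$
nh\big(F_{nh}(x)-\hat F_n(x)\big)=\sum_{i=1}^nA_i\big(I_{[Y_i\le T_i]}-\hat F_n(x)\big).
$$
Thus $nh(F_{nh}(x)-F(x))=S+D+R$, where $S$ and $D$ are formed as before from the new $A_i$, and
$$
R=\big(F(x)-\hat F_n(x)\big)\sum_{i=1}^n(A_i-h).
$$
The variable $\xi=w(V)(I_{[Y_1\le x]}-F(x))$ is centred because its second factor is, and $\ex(\sum_i(A_i-h))^2\le nhc$. So (\ref{S}), (\ref{D}) and (\ref{R}) hold with $cF(x)(1-F(x))$ in place of $\sigma^2$, and asymptotic normality follows.

Conditioning on $T_1$ gives $\ex(S+D)=nh\int w(v)(F(x-hv)-F(x))dv$. Therefore
$$
\Big|\ex F_{nh}(x)-\int w(v)F(x-hv)dv\Big|\le\epsilon_n\sqrt{\frac{c}{nh}},
$$
which is $o(h^2)$ if $\epsilon_n^2=o(nh^5)$. A second order Taylor expansion of $F$ at $x$ completes the proof. \hfill$\Box$

\section{Comparison with the smoothed NPMLE}

Lemma \ref{reduction} also explains why (\ref{sigma}) reappears for the estimator of Groeneboom and Jongbloed (2003). Let $F$ be concentrated on $[0,m]$ for a positive integer $m$, and write $w_h=w(\cdot/h)/h$. Their expression for the limit variance is $\lim_{h\downarrow0}h^3\,\ex\theta_h(X_1)^2$, where, for $0\le u<1$ and $k=0,\ldots,m$,
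$$
\theta_h(u+k)=\sum_{j=0}^m(1-F(u+j))w_h'(x-u-j)-\sum_{j=0}^{k-1}w_h'(x-u-j).
$$
This limit is evaluated with telescoping sums in Section 5 of Van Es (2011) and in Example 4.2 of Groeneboom and Jongbloed (2025). In fact $h^2\theta_h(X_1)$ is the first term of the sum (\ref{repr}), with $F(T_1)$ in place of $\hat F_n(x)$.

\begin{lem}
Under Condition $W$ and for $h<\frac12$ we have, almost surely,
$$
\theta_h(X_1)=w_h'(x-T_1)\big(I_{[Y_1\le T_1]}-F(T_1)\big).
$$
Consequently $h^3\,\ex\theta_h(X_1)^2$ tends to (\ref{sigma}) as $h\downarrow0$.
\end{lem}

\noindent{\bf Proof}

With $X_1=u+k$ the definition reads
$$
\theta_h(X_1)=\sum_{j=0}^mw_h'(x-u-j)\big(I_{[X_1\le u+j]}-F(u+j)\big).
$$
The sum can be extended to all integers, since the indicator and $F(u+j)$ are both zero for $j<0$ and both one for $j>m$. Only the term with $u+j=T_1$ can be nonzero, so Lemma \ref{reduction} gives the identity. Given $T_1$, the indicator $I_{[Y_1\le T_1]}$ is a Bernoulli variable with mean $F(T_1)$. Hence
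$$
h^3\,\ex\theta_h(X_1)^2=\int w'(v)^2F(x-hv)(1-F(x-hv))dv\to\sigma^2,
$$
by the continuity of $F$. \hfill$\Box$

\end{document}
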